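# The best possible constant in the $O(1/t)$ rate of the relaxed customized proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed customized proximal point algorithm of Cai, Gu, He and Yuan has an ergodic error bound with a constant of about $1/(2\gamma t)$, where $\gamma$ is the relaxation factor. This bound is used to justify over-relaxation, but it concerns only the plain average of the iterates. We determine how small the constant can be made by an arbitrary output rule that sees the iterates and their objective values and solves no further subproblem. The penalty parameter is fixed, and the worst case is taken over convex problems of all dimensions. For fixed $\gamma\in(0,2)$, the reciprocal of the best constant is

$$2\gamma t+2\sqrt{\gamma(2-\gamma)t}+\Theta(\log t).$$

We also find the first two terms for every prescribed sequence of factors in $(0,2]$, and attain them by an explicit weighted average. The matching lower bounds use piecewise linear problems, and for $\gamma=1$ they apply to the classical alternating direction method. In the worst case, therefore, no averaging or extrapolation of the iterates can replace over-relaxation.

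**Keywords:** proximal point algorithm, alternating direction method, over-relaxation, ergodic convergence rate, lower bound

## 1 Introduction

The alternating direction method (ADM, [10]) and the proximal point algorithm (PPA) are closely related tools for the separable convex program

$$\min\{F(x)+G(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1.1}$$

Here $F$ and $G$ are real-valued convex functions, $b\in\mathbb R^m$, and $\mathcal X,\mathcal Y$ are closed convex sets. We assume that the Lagrange function has a saddle point and that all subproblems below have solutions.

Eckstein and Bertsekas [8] interpreted ADM as a PPA and derived a relaxed version of it. Cai, Gu, He and Yuan [2] obtained a customized PPA by exchanging the last two updates of ADM, and added a relaxation step with a factor $\gamma\in(0,2)$. In the notation of Section 2, they proved that the average $\bar w$ of the first $t+1$ proximal points satisfies

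$$(\bar w-w)^T\Phi(w)\le c\,\|v-v^0\|_M^2,\qquad \forall w\in\Omega, \tag{1.2}$$

with $c=1/(2\gamma(t+1))$. They read the factor $1/\gamma$ as support for the preference for over-relaxation expressed in [1]. Gu and Yang [11] later showed that the exact constant of this average, for the relaxed PPA on monotone variational inequalities, is $1/(2\gamma t+4)$. The endpoint $\gamma=2$ is studied in [3].

These results leave open whether the factor $1/\gamma$ belongs to the iteration or only to the plain average. Quadratic problems suggest the latter. If $F$ and $G$ are quadratic, $\mathcal X$ and $\mathcal Y$ are whole spaces, and the subproblems have unique solutions, then the PPA step is an affine map. The $k$-th proximal point of the run with factor $2$ is then

$$\sum_{j=0}^k\binom kj\Big(\frac2\gamma\Big)^j\Big(1-\frac2\gamma\Big)^{k-j}\tilde w^j,$$

where the $\tilde w^j$ come from the run with factor $\gamma$. On such problems every $\gamma$ yields $c=1/(4t+4)$, once the output is chosen properly. We therefore ask for the smallest $c$ in (1.2) that any output can achieve on general convex problems.

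The lower bounds known to us do not answer this question. Those for proximal oracles [18] apply to all methods at once, so they do not distinguish between relaxation factors. The exact minimax bounds in [4, 16] concern residuals. The tight last-iterate bounds in [12, 17] concern a single function, or a sum with a smooth term. The closest question is that of Luner and Grimmer [13] for gradient descent. They showed that averaging does not help for several standard step size rules, while a simple extrapolation after $t$ short constant steps is worth order $\sqrt{t/\log t}$ further steps.

We allow factors $\gamma_0,\dots,\gamma_{t-1}\in(0,2]$ and put

$$\Gamma_k=\sum_{j<k}\gamma_j,\qquad \Gamma=\Gamma_t,\qquad S=\sum_{k<t}\gamma_k(2-\gamma_k).$$

Let $c^*$ be the smallest constant in (1.2) that can be guaranteed in all dimensions, with a fixed penalty parameter, from the iterates and their objective values. Our contributions are the following.

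1). For all prescribed factors, and with an absolute constant $C$,

$$2\Gamma+2+2\sqrt{1+S}\ \le\ 1/c^*\ \le\ 2\Gamma+2\sqrt S+C(1+\Gamma)^{2/5}.$$

The left side is achieved by an explicit average, which improves on [11]. The right side comes from piecewise linear problems that depend on the factors.

2). For a fixed factor $\gamma\in(0,2)$, the difference $1/c^*-2\Gamma-2\sqrt S$ has exact order $\log t$. The lower bound on $c^*$ for $\gamma=1$ also holds for ADM.

3). Under a given bound on $\Gamma$, the leading term cannot be improved by choosing the factors in $(0,2]$ adaptively or at random. Random factors were tested in [2, Section 6.2].

Section 2 fixes the notation, and Section 3 presents the weighted output. In Section 4 we identify $c^*$ with the value of a geometric problem. We estimate this value for variable factors in Section 5 and for a constant factor in Section 6. Section 7 concludes.

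## 2 Preliminaries

This section recalls the method of [2] and isolates the properties of its iterates that we need.

Write $w=(x,y,\lambda)$, $v=(y,\lambda)$ and $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^m$. For any $f\in\partial F(x)$ and $g\in\partial G(y)$, let

$$L(x,y,\lambda)=F(x)+G(y)-\lambda^T(Ax+By-b),\qquad \Phi(w)=\begin{pmatrix}f-A^T\lambda\\ g-B^T\lambda\\ Ax+By-b\end{pmatrix}.$$

The subgradient inequalities give

$$(\bar w-w)^T\Phi(w)\le \operatorname{Gap}(\bar w,w):=L(\bar x,\bar y,\lambda)-L(x,y,\bar\lambda). \tag{2.1}$$

We prove upper bounds for the right side and lower bounds for the left side, so the results hold for both measures. Note that $\operatorname{Gap}$ is convex in $\bar w$.

For a fixed $\beta>0$, let $L_\beta=L+\frac\beta2\|Ax+By-b\|^2$. The relaxed customized PPA is

$$\begin{cases}\tilde x^k\in\arg\min\{L_\beta(x,y^k,\lambda^k)\mid x\in\mathcal X\},\\ \tilde\lambda^k=\lambda^k-\beta(A\tilde x^k+By^k-b),\\ \tilde y^k\in\arg\min\{L_\beta(\tilde x^k,y,\tilde\lambda^k)\mid y\in\mathcal Y\},\\ v^{k+1}=v^k-\gamma_k(v^k-\tilde v^k).\end{cases} \tag{2.2}$$

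It is stopped once $\tilde w^t$ has been computed. The seminorm of [2] is $\|v\|_M=\|z(v)\|$, where

$$z(v)=\lambda/\sqrt\beta-\sqrt\beta By.$$

**Definition 2.1.** The *record* of a run consists of $A,B,b,\mathcal X,\mathcal Y,\beta,v^0$, the factors, and $\tilde w^k,F(\tilde x^k),G(\tilde y^k)$ for $0\le k\le t$. An *output rule* is any map from records to points $\bar w\in\Omega$. For given factors, $c^*$ is the infimum of all $c$ such that some output rule satisfies (1.2) for every problem (1.1), every starting point and every choice of subgradients in $\Phi$.

The first lemma is the basic inequality of [2], written with function values.

**Lemma 2.2.** *Let $z^k=z(v^k)$, $\tilde z^k=z(\tilde v^k)$ and $r^k=z^k-\tilde z^k$. Then*

$$\operatorname{Gap}(\tilde w^k,w)\le\langle r^k,\tilde z^k-z(v)\rangle,\qquad\forall w\in\Omega, \tag{2.3}$$

*and*

$$z^{k+1}=z^k-\gamma_kr^k\quad(k<t),\qquad \langle r^i-r^j,\tilde z^i-\tilde z^j\rangle\ge0\quad(i,j\le t). \tag{2.4}$$

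*Proof.* The multiplier update gives $r^k=\sqrt\beta(A\tilde x^k+B\tilde y^k-b)$. The optimality conditions of the subproblems are

$$F(\tilde x^k)-F(x)\le\langle\tilde\lambda^k,A(\tilde x^k-x)\rangle,\qquad G(\tilde y^k)-G(y)\le\langle\tilde\lambda^k-\sqrt\beta r^k,B(\tilde y^k-y)\rangle.$$

Substituting them into the definition of $\operatorname{Gap}$ yields (2.3). The first part of (2.4) is the relaxation step. The second follows from (2.3), because $\operatorname{Gap}(\tilde w^i,\tilde w^j)+\operatorname{Gap}(\tilde w^j,\tilde w^i)=0$. □

In the spirit of performance estimation [7, 11], we now regard (2.4) as a definition.

**Definition 2.3.** An *orbit* is a family $(z^k,r^k)_{k=0}^t$ in a real Hilbert space that satisfies (2.4) with $\tilde z^k=z^k-r^k$. Its *margins* are $\mu_k=\langle r^k,\tilde z^k\rangle$, and its *cost* is $\|z^0\|^2$. For given factors, $\Lambda$ is the infimum of the costs of orbits whose margins are all at least $1$.

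Translates and scalar multiples of orbits are orbits. So are orthogonal direct sums of orbits with the same factors, and then margins and costs add. An orbit spans a space of dimension at most $t+2$. The scalar orbit $r^k=1$, $z^k=2+\Gamma-\Gamma_k$ shows that $\Lambda\le(2+\Gamma)^2$.

We shall use the identity

$$\|z\|^2-\|z-ar\|^2=2a\langle r,z-r\rangle+a(2-a)\|r\|^2,\qquad a\in\mathbb R, \tag{2.5}$$

and two standard consequences of it (see e.g. [6]).

**Lemma 2.4.** *Every orbit satisfies, for $k<t$,*

$$\|z^k\|^2-\|z^{k+1}\|^2=2\gamma_k\mu_k+\gamma_k(2-\gamma_k)\|r^k\|^2, \tag{2.6}$$

$$\|r^k\|^2-\|r^{k+1}\|^2\ge\frac{2-\gamma_k}{\gamma_k}\|r^k-r^{k+1}\|^2. \tag{2.7}$$

*Proof.* Take $a=\gamma_k$ in (2.5). The choice $(z,r)=(z^k,r^k)$ gives (2.6). The choice $(z,r)=(z^k-z^{k+1},r^k-r^{k+1})$, together with (2.4), gives (2.7). □

## 3 A weighted output

The usual proof of the $O(1/t)$ rate discards the last term of (2.6). Since $\|r^k\|$ is nonincreasing, the discarded terms add up to at least $S\|r^t\|^2$. This is enough to pay for one fictitious final step with a factor much larger than $2$. That step changes only the weight of the last point.

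> **Algorithm 1: The relaxed customized PPA with a weighted output**
>
> **Step 1.** Compute $\tilde w^0,\dots,\tilde w^t$ by (2.2).
>
> **Step 2.** Put $a_k=\gamma_k$ for $k<t$ and $a_t=1+\sqrt{1+S}$. Return $\bar w=\sum_{k=0}^ta_k\tilde w^k\big/\sum_{k=0}^ta_k$.

**Theorem 3.1.** *For any factors in $(0,2]$, the output of Algorithm 1 satisfies*

$$\operatorname{Gap}(\bar w,w)\le\frac{\|v-v^0\|_M^2}{2\Gamma+2+2\sqrt{1+S}},\qquad\forall w\in\Omega.$$

*Moreover, $\Lambda\ge2\Gamma+2+2\sqrt{1+S}$.*

*Proof.* Consider any orbit and any point $z$. Apply (2.5) to $(z^k-z,r^k)$ with $a=a_k$, and sum over $k\le t$. Since $a_t(2-a_t)=-S$, we obtain

$$2\sum_{k=0}^ta_k\langle r^k,\tilde z^k-z\rangle\le\|z^0-z\|^2-\sum_{k<t}\gamma_k(2-\gamma_k)\big(\|r^k\|^2-\|r^t\|^2\big)\le\|z^0-z\|^2,$$

where the last step uses (2.7). The first assertion follows from (2.3) and convexity. The second follows by taking $z=0$. □

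**Remark 3.2.** The output needs only running sums, and neither $t$ nor the factors have to be known in advance. For a constant $\gamma<2$ and $t\ge1$, its constant is strictly smaller than the constant $1/(2\gamma t+4)$ of [11].

## 4 The optimal constant

In this section we prove that $c^*=1/\Lambda$. The main step is to turn an orbit into two problems of the form (1.1) that the algorithm cannot tell apart. The construction uses the Fitzpatrick function [9] of a monotone set, together with the classical device of an unexplored coordinate [15].

Let $\mathcal P\subset\mathbb R^d\times\mathbb R^d$ be a nonempty bounded set such that

$$\langle r,\tilde z\rangle\ge1,\qquad\langle r-r',\tilde z-\tilde z'\rangle\ge0,\qquad\forall(\tilde z,r),(\tilde z',r')\in\mathcal P. \tag{4.1}$$

For $\delta>0$ and $y=(y_1,y_2,y_3)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, define

$$G_\pm(y)=\max\Big\{\sup_{(\tilde z,r)\in\mathcal P}\big[\langle r,y_1\rangle-\langle\tilde z,y_2\rangle-\langle r,\tilde z\rangle\big],\ \ -1,\ \ 1\mp\frac{2y_3}\delta\Big\}.$$

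With $F=0$, consider the two problems

$$\min\{\beta G_\pm(y)\mid x-y=0,\ \ x\in\mathbb R^d\times\{0\}\times\mathbb R,\ \ y\in\mathbb R^{2d+1}\}. \tag{4.2}$$

**Lemma 4.1.** *Let $(z^k,r^k)$ be an orbit with $(\tilde z^k,r^k)\in\mathcal P$ for all $k\le t$. Start from $y^0=(z^0,0,0)$ and $\lambda^0=\beta(0,z^0,0)$.*

*(i) The two problems (4.2) have the same record. If all $\gamma_k=1$, then the first $t+1$ iterates of ADM and their objective values also coincide on the two problems.*

*(ii) For every $\bar w\in\Omega$, one of the two problems has a saddle point $w^*$ at which, for a suitable subgradient,*

$$F(\bar x)+G(\bar y)-F(x^*)-G(y^*)\ \ge\ (\bar w-w^*)^T\Phi(w^*)\ \ge\ \frac{\|v^*-v^0\|_M^2}{\|z^0\|^2+\delta^2/2}\ >0. \tag{4.3}$$

*Proof.* The factor $\beta$ multiplies the multipliers and all terms in (4.3), and leaves the primal iterates unchanged. We may thus take $\beta=1$.

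(i) At the point $(\tilde z^k,-r^k,0)$, the affine piece indexed by $(\tilde z,r)$ has the value

$$\mu_k-\langle r-r^k,\tilde z-\tilde z^k\rangle\le\mu_k.$$

The last two pieces are at most $1\le\mu_k$. Hence the piece indexed by $(\tilde z^k,r^k)$ is active, and for both signs

$$G_\pm(\tilde z^k,-r^k,0)=\mu_k,\qquad(r^k,-\tilde z^k,0)\in\partial G_\pm(\tilde z^k,-r^k,0).$$

Consequently,

$$\operatorname{prox}_{G_\pm}(z^k,-z^k,0)=(\tilde z^k,-r^k,0). \tag{4.4}$$

Suppose that $y^k+\lambda^k=(z^k,z^k,0)$, which is true for $k=0$. Then (2.2) and (4.4) give

$$\tilde x^k=(z^k,0,0),\qquad\tilde\lambda^k=(0,z^k,0),\qquad\tilde y^k=\operatorname{prox}_{G_\pm}(\tilde x^k-\tilde\lambda^k)=(\tilde z^k,-r^k,0).$$

Thus $\tilde y^k+\tilde\lambda^k=(\tilde z^k,\tilde z^k,0)$, and the relaxation step gives $y^{k+1}+\lambda^{k+1}=(z^{k+1},z^{k+1},0)$. By induction, the record does not depend on the sign.

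On (4.2), with $P_{\mathcal X}$ denoting the projection onto $\mathcal X$, ADM reads

$$x^{k+1}=P_{\mathcal X}(y^k+\lambda^k),\qquad y^{k+1}=\operatorname{prox}_{G_\pm}(x^{k+1}-\lambda^k),\qquad\lambda^{k+1}=\lambda^k-x^{k+1}+y^{k+1}.$$

Suppose that $x^{k+1}-\lambda^k=(z^k,-z^k,0)$, which is true for $k=0$. Then

$$y^{k+1}=(\tilde z^k,-r^k,0),\qquad\lambda^{k+1}=(-r^k,\tilde z^k,0),\qquad x^{k+2}-\lambda^{k+1}=(\tilde z^k,-\tilde z^k,0).$$

As $\tilde z^k=z^{k+1}$ when $\gamma_k=1$, the induction continues.

(ii) The function $G_\pm$ attains its minimum $-1$ at $y^*=(0,0,\pm\delta)$. So $w^*=(y^*,y^*,0)$ is a saddle point, and $\|v^*-v^0\|_M^2=2\|z^0\|^2+\delta^2$. The last piece is active at $y^*$, and its gradient gives

$$(\bar w-w^*)^T\Phi(w^*)=2\mp2\bar y_3/\delta. \tag{4.5}$$

This is at least $2$ for one of the signs. The first inequality in (4.3) is (2.1) with $\lambda^*=0$. □

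The converse direction is a duality argument of the kind used for accuracy certificates [14].

**Theorem 4.2.** *For any prescribed factors in $(0,2]$, we have $c^*=1/\Lambda$. This constant is achieved, also for $\operatorname{Gap}$, by a convex combination of $\tilde w^0,\dots,\tilde w^t$. No smaller constant can be achieved even on piecewise linear problems whose blocks have dimension at most $2t+5$.*

*Proof.* Take an orbit with margins at least $1$ and cost close to $\Lambda$, and identify its span with $\mathbb R^d$, $d\le t+2$. Apply Lemma 4.1 with $\mathcal P=\{(\tilde z^k,r^k)\mid k\le t\}$ and small $\delta$. Any output rule returns the same point on both problems, so $c^*\ge1/\Lambda$.

Conversely, consider the orbit of any run. For every $z\in\mathbb R^m$,

$$\min_{k\le t}\langle r^k,\tilde z^k-z\rangle\le\|z-z^0\|^2/\Lambda.$$

Indeed, if the left side is a positive number $\mu$, translate the orbit by $-z$ and divide it by $\sqrt\mu$.

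Now consider the function

$$\sum_{k=0}^t\alpha_k\langle r^k,\tilde z^k-z\rangle-\|z-z^0\|^2/\Lambda.$$

It is continuous, concave in $z$, and affine in $\alpha$, which ranges over the compact unit simplex. By the minimax theorem, some $\alpha$ makes it nonpositive for all $z$. This $\alpha$ depends only on the record. By (2.3) and convexity, $\bar w=\sum\alpha_k\tilde w^k$ satisfies $\operatorname{Gap}(\bar w,w)\le\|v-v^0\|_M^2/\Lambda$ for all $w\in\Omega$. □

**Remark 4.3.** By (4.3), the lower bound holds for the ordinary objective error. The two values in (4.5) have mean $2$, so it also holds for the expected objective error of a randomized output rule. On (4.2), the quantity $\|v^*-v^0\|_M^2$ equals $\beta\|B(y^*-y^0)\|^2+\|\lambda^*-\lambda^0\|^2/\beta$, which is the squared distance commonly used for ADM.

## 5 Lower bounds for variable relaxation factors

By Theorem 4.2, it remains to construct orbits of small cost. A linear construction gives the leading term. We then combine it with a nonlinear one to obtain the second term.

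### 5.1 Adaptive factors

The next lemma produces margins at least $1$ on any prescribed part of a run. Its covariance estimate is a standard step of the Stein–Chen method [5].

**Lemma 5.1.** *Let $0\le p<q$ be integers. There are a linear map $U$ on some $\mathbb R^d$ with $\|U\|\le1$ and a vector $z^0$ with*

$$\|z^0\|^2\le4(q-p)+25\sqrt q+16$$

*that have the following property. For any factors in $(0,2]$, the recursion*

$$r^k=\tfrac12(z^k-Uz^k),\qquad z^{k+1}=z^k-\gamma_kr^k$$

*defines an orbit with nonnegative margins, and $\mu_k\ge1$ whenever $2p\le\Gamma_k\le2q$.*

*Proof.* For integers $j\ge0$, let $\chi(j)=(j-q)_+-(p-j)_+$ and $\mathcal O=\{j\mid j<p\text{ or }j\ge q\}$. Then $\chi(j+1)-\chi(j)$ is the indicator of $\mathcal O$. Put

$$\phi(j)=\begin{cases}1,&j\notin\mathcal O,\\ (2-\chi(j)^2/q)_+,&j\in\mathcal O.\end{cases}$$

Choose $d$ so that $\phi(j)=0$ for $j\ge d$. Let $z^0=2(\phi(0),\dots,\phi(d-1))$, and let $U(z_0,\dots,z_{d-1})=(z_1,\dots,z_{d-1},0)$. The cost bound follows from

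$$\sum_j\phi(j)^2\le q-p+4+2\sqrt q\int_0^{\sqrt2}(2-s^2)^2\,ds=q-p+4+\frac{64\sqrt2}{15}\sqrt q.$$

For every $z$ we have $\langle z-Uz,z+Uz\rangle=z_0^2$. By linearity, the recursion defines an orbit, and $\mu_k=(z^k_0/2)^2$.

Let $X_0,\dots,X_{k-1}$ be independent Bernoulli variables with means $\gamma_i/2$, and let $X$ be their sum. Since $z^{i+1}=(1-\gamma_i/2)z^i+(\gamma_i/2)Uz^i$, we have $z_0^k=2\,\mathbb E\phi(X)$. Conditioning on $X-X_i$ gives

$$\mathbb E\Big[\Big(X_i-\frac{\gamma_i}2\Big)\chi(X)\Big]=\frac{\gamma_i}2\,\mathbb P(X_i=0,\ X\in\mathcal O)\le\frac{\gamma_i}2\,\mathbb P(X\in\mathcal O).$$

If $p\le\mathbb EX=\Gamma_k/2\le q$, it follows that

$$\mathbb E\chi(X)^2\le\mathbb E[(X-\mathbb EX)\chi(X)]\le q\,\mathbb P(X\in\mathcal O).$$

Therefore $\mathbb E\phi(X)\ge1+\mathbb P(X\in\mathcal O)-\mathbb E\chi(X)^2/q\ge1$. □

**Theorem 5.2.** *For each integer $q\ge1$, there are two problems (1.1) with a common starting point such that the following holds. For every sequence of factors in $(0,2]$ with $\Gamma\le2q$, the two records coincide. Every $\bar w\in\Omega$ satisfies, at a saddle point of one of the problems and for a suitable subgradient,*

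$$(\bar w-w^*)^T\Phi(w^*)\ge\frac{\|v^*-v^0\|_M^2}{4q+25\sqrt q+17}>0.$$

*Proof.* Use Lemma 5.1 with $p=0$. Let $\mathcal P$ consist of all pairs $(\tilde z^k,r^k)$ that occur for some choice of factors with $\Gamma_k\le2q$. Each has the form $\frac12(z+Uz,z-Uz)$ with $\|z\|\le\|z^0\|$. Hence $\mathcal P$ is bounded and satisfies (4.1). Apply Lemma 4.1 with $\delta=1$. □

The two problems do not depend on the factors. The theorem therefore covers factors that are drawn at random or computed from the record during the run.

### 5.2 Prescribed factors

The proof of Theorem 3.1 suggests that a nearly extremal orbit should have almost constant residual norm and almost constant margin. In continuous time, the involute of a circle has both properties. We modify it in two ways. Its rotation is given a Gaussian random frequency, which makes distant parts of the curve almost orthogonal. Its squared speed is allowed to vary logarithmically, which leaves room for discrete steps. The parameter $s$ will run backwards along the orbit.

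**Lemma 5.3.** *Let $\kappa,T>0$, $s_*=21\kappa$ and $I=[s_*,s_*+T]$. Suppose that $R\ge s_*\max\{2,\ln(1+T/s_*)\}$, and put*

$$h(s)=\frac1R+\frac{21\kappa}{R^2}\ln\frac s{s_*},\qquad H=h(s_*+T)\le\frac2R.$$

*There is a smooth curve $W$ on $I$, with values in a real Hilbert space, that has the following properties.*

*(a) $\|W(s)\|^2=R+2s$, $\ \|\dot W(s)\|^2=h(s)$, and $\|\ddot W(s)\|^2\le21/(2R^2s)$.*

*(b) For $s'<s$ and $J=\int_{s'}^s\|\ddot W\|$,*

$$\langle W(s)-W(s'),\dot W(s)-\dot W(s')\rangle\ge\min\{\kappa J^2/2,\ 0.3\}.$$

*(c) For an absolute constant $C_0$,*

$$\int_I|\langle\ddot W(s),\ddot W(s')\rangle|\,ds'\le C_0\|\ddot W(s)\|/\sqrt R.$$

*Proof.* Let $\xi$ be a standard normal variable. We work with square integrable complex functions of $\xi$ and the inner product $\langle Y,Z\rangle=\operatorname{Re}\mathbb E[Y\overline Z]$. Define

$$\rho=\sqrt{R+2s},\qquad u=\sqrt{h-\rho^{-2}},\qquad\psi(s)=\int_{s_*}^s\frac u\rho,\qquad W=\rho\,e^{\mathrm i\psi\xi}.$$

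The function $u$ is well defined, because

$$u^2\ge\frac1R-\frac1{\rho^2}=\frac{2s}{R\rho^2}. \tag{5.1}$$

(a) Using $\dot\rho=1/\rho$ and $2u\dot u=\dot h+2\rho^{-4}$, we find

$$\dot W=\Big(\frac1\rho+\mathrm iu\xi\Big)e^{\mathrm i\psi\xi},\qquad\ddot W=\Big(-\frac{\rho^{-2}+u^2\xi^2}\rho+\mathrm i\xi\,\frac{\dot h/2+h\rho^{-2}}u\Big)e^{\mathrm i\psi\xi}.$$

The first two assertions follow. Since $s\ge21\kappa$ and $R\ge42\kappa$,

$$\frac{\dot h}2=\frac1{R\rho^2}\Big(\frac{21\kappa}{2s}+\frac{21\kappa}R\Big)\le\frac1{R\rho^2}.$$

With $\mathbb E\xi^4=3$, $u^2\le h\le2/R$ and (5.1), this gives

$$\|\ddot W\|^2=\frac{h^2+2u^4}{\rho^2}+\frac{(\dot h/2+h\rho^{-2})^2}{u^2}\le\frac6{R^2s}+\frac9{2R\rho^2s}\le\frac{21}{2R^2s}=\frac{\dot h}{2\kappa}. \tag{5.2}$$

(b) Primes denote values at $s'$. Put $\theta=\psi-\psi'$ and $K=e^{-\theta^2/2}$. We have $\mathbb Ee^{\mathrm i\theta\xi}=K$, $\ \mathbb E[\xi e^{\mathrm i\theta\xi}]=\mathrm i\theta K$ and $\langle W,\dot W\rangle=1$. Hence

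$$\langle W-W',\dot W-\dot W'\rangle=2-K\Big(\frac\rho{\rho'}+\frac{\rho'}\rho+\theta(\rho u'-\rho'u)\Big)=\big[2-(2+\theta^2)K\big]+KQ, \tag{5.3}$$

where

$$Q=\theta(\theta+\rho'u-\rho u')-\frac{(\rho-\rho')^2}{\rho\rho'}.$$

As a function of $\rho$, the quantity $u^2$ is increasing and concave, because $\ln(\rho^2-R)$ and $-\rho^{-2}$ are. Thus $u$ is increasing and concave as well. Since $d\psi/d\rho=u$, the trapezoidal rule gives

$$\theta\ge\tfrac12(\rho-\rho')(u+u'),\qquad\text{and so}\qquad\theta+\rho'u-\rho u'\ge\tfrac12(\rho+\rho')(u-u')\ge0.$$

Multiply these two bounds and use $u^2-u'^2=h-h'+(\rho^2-\rho'^2)/(\rho\rho')^2$. This yields

$$Q\ge\frac{(\rho^2-\rho'^2)(h-h')}4+\frac{(\rho-\rho')^2}{\rho\rho'}\Big(\frac{(\rho+\rho')^2}{4\rho\rho'}-1\Big)\ge\frac{(s-s')(h-h')}2.$$

By (5.2) and the Cauchy–Schwarz inequality,

$$Q\ge\kappa(s-s')\int_{s'}^s\|\ddot W\|^2\ge\kappa J^2.$$

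The bracket in (5.3) equals $2-2K(1-\ln K)$, which is nonnegative and decreasing in $K\in(0,1]$. If $K\ge1/2$, then $KQ\ge\kappa J^2/2$. If $K<1/2$, the bracket exceeds $1-\ln2>0.3$. This proves (b).

(c) The vector $\ddot W(s)$ is $e^{\mathrm i\psi\xi}$ times a polynomial in $\xi$ of degree at most two. By the equivalence of norms on such polynomials, its coefficients are at most an absolute multiple of $\|\ddot W(s)\|$. Also $|\mathbb E[\xi^je^{\mathrm i\theta\xi}]|=O(e^{-\theta^2/4})$ for $j\le4$. It therefore suffices to show that

$$\int_I\|\ddot W(s')\|\,e^{-(\psi(s)-\psi(s'))^2/4}\,ds'=O(R^{-1/2}).$$

By (a), the range $s'\le R$ contributes at most $7/\sqrt R$. For $s'\ge R$, inequality (5.1) gives $\dot\psi(s')^2\ge2/(9Rs')$, so $\|\ddot W(s')\|\le7\dot\psi(s')/\sqrt R$. Taking $\psi(s')$ as the variable of integration completes the proof. □

We now lay an orbit along this curve. Irregular factors make its margins fluctuate slightly, and we fill the dips with small copies of the orbits of Lemma 5.1.

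**Theorem 5.4.** *There is an absolute constant $C$ such that, for all $t$ and all prescribed factors in $(0,2]$,*

$$2\Gamma+2+2\sqrt{1+S}\le\frac1{c^*}\le2\Gamma+2\sqrt S+C(1+\Gamma)^{2/5}.$$

*Proof.* By Theorems 3.1 and 4.2, only the upper bound on $\Lambda=1/c^*$ remains. Since $\Lambda\le(2+\Gamma)^2$, we may assume that $\Gamma$ exceeds any given absolute constant. All implied constants below are absolute.

Apply Lemma 5.3 with

$$\kappa=6,\qquad T=\Gamma,\qquad R=\sqrt S+\Gamma^{2/5}.$$

By (a),

$$R^{-1/2}\int_I\|\ddot W\|\le7\sqrt\Gamma\,R^{-3/2}\le7\,\Gamma^{-1/10}. \tag{5.4}$$

*Step 1: the orbit.* Put $s_k=s_*+\Gamma-\Gamma_k$. Define $\omega(s)=s-s_{k+1}\in[0,2]$ on $(s_{k+1},s_k]$, and let

$$E(s)=\int_{s_*}^s\omega\,\ddot W,\qquad z^k=W(s_k)+E(s_k),\qquad r^k=\dot W(s_k).$$

Integration by parts gives $z^k-z^{k+1}=\gamma_kr^k$. For $i<j$, let $J=\int_{s_j}^{s_i}\|\ddot W\|$. Then

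$$\|E(s_i)-E(s_j)\|\le2J,\qquad\|r^i-r^j\|\le\min\{J,\sqrt{8/R}\}.$$

By (b),

$$\langle r^i-r^j,\tilde z^i-\tilde z^j\rangle\ge\min\{3J^2,0.3\}-3J\|r^i-r^j\|.$$

The subtracted term is at most $3J^2$. By (5.4), it is also at most $0.3$ for large $\Gamma$. Thus $(z^k,r^k)$ is an orbit.

*Step 2: its margins.* We have $\mu_k=\mu(s_k)$, where $\mu=1+\langle\dot W,E\rangle-\|\dot W\|^2$. Almost everywhere, (a) and (c) give

$$|\dot\mu|=\big|\langle\ddot W,E\rangle+(\omega-2)\langle\dot W,\ddot W\rangle\big|=O\big(\|\ddot W\|/\sqrt R\big).$$

By (5.4),

$$V:=\sum_{k<t}|\mu_{k+1}-\mu_k|=O(\Gamma^{-1/10}).$$

Let $\bar\mu=\max_k\mu_k$ and $e_k=\bar\mu-\mu_k\in[0,V]$. Note that $\bar\mu\ge\mu_t=1-1/R$.

*Step 3: filling the dips.* Split each superlevel set of $(e_k)$ into maximal intervals of indices. This writes $(e_k)$ as a finite sum $\sum_lb_l\mathbf 1_{[i_l,j_l]}$, with $b_l>0$ and

$$\sum_lb_l=e_0+\sum_{k<t}(e_{k+1}-e_k)_+\le2V.$$

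For each $l$, apply Lemma 5.1 with $p=\lfloor\Gamma_{i_l}/2\rfloor$ and $q=\lfloor\Gamma_{j_l}/2\rfloor+1$. The resulting orbit has nonnegative margins, which are at least $1$ on $[i_l,j_l]$. Its cost is at most $2(\Gamma_{j_l}-\Gamma_{i_l})+O(\sqrt\Gamma)$.

Multiply the $l$-th orbit by $\sqrt{b_l}$, and form the direct sum of all these orbits and the orbit of Step 1. All its margins are at least $\bar\mu$. By (2.6), its cost is at most

$$\|z^0\|^2+2\sum_{k<t}\gamma_ke_k+O(V\sqrt\Gamma)\le2\Gamma\bar\mu+SH+\|z^t\|^2+O(\Gamma^{2/5}).$$

Here $\|z^t\|^2=R+2s_*$, and $SH\le\sqrt S+O(\ln\Gamma)$ because $R\ge\sqrt S$. Dividing the direct sum by $\sqrt{\bar\mu}$, we obtain

$$\Lambda\le2\Gamma+\frac{2\sqrt S+O(\Gamma^{2/5})}{1-1/R}=2\Gamma+2\sqrt S+O(\Gamma^{2/5}).\qquad\square$$

## 6 A constant relaxation factor

For the method exactly as proposed in [2], we can also find the order of the third term. Throughout this section, $\gamma_k=\gamma\in(0,2)$ is fixed, $t\to\infty$, and implied constants may depend on $\gamma$. We write

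$$\kappa=\frac{2-\gamma}\gamma,\qquad\sigma=\sqrt{\gamma(2-\gamma)t}.$$

With equal factors, the curve can be sampled without any correction.

**Lemma 6.1.** *We have $\Lambda\le2\gamma t+2\sigma+21(2-\gamma)\ln t+O(1)$.*

*Proof.* For large $t$, Lemma 5.3 applies with $T=t+1$ and $R=\sqrt{\kappa T}$. Put $s_k=s_*+T-k$ and $z^k=W(s_k)$ for $k\le t+1$, and let $r^k=(z^k-z^{k+1})/\gamma$ for $k\le t$.

Let $Z$ be any smooth curve on $[0,1]$, and put $z=Z(1)$ and $r=(Z(1)-Z(0))/\gamma$. By (2.5) and Jensen's inequality,

$$2\gamma\langle r,z-r\rangle=\|Z(1)\|^2-\|Z(0)\|^2-\kappa\|Z(1)-Z(0)\|^2\ge\int_0^1\big(2\langle Z,\dot Z\rangle-\kappa\|\dot Z\|^2\big). \tag{6.1}$$

First take $Z(\tau)=W(s_{i+1}+\tau)-W(s_{j+1}+\tau)$. With $J$ as in Lemma 5.3(b), we have $\|\dot Z\|\le J$ and $\kappa\|\dot Z\|^2\le8\kappa/R<0.6$. So the integrand is nonnegative, and $(z^k,r^k)$ is an orbit.

Next take $Z(\tau)=W(s_{k+1}+\tau)$. Then (6.1) gives $2\gamma\mu_k\ge2-\kappa H$. After rescaling the orbit, we obtain

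$$\Lambda\le\frac{\gamma(R+2s_*+2T)}{1-\kappa H/2}=\gamma(2T+R+\kappa TH)+O(1).$$

Finally, $\kappa TH=R+21\kappa\ln t+O(1)$ and $\gamma R=\sigma+o(1)$. □

The logarithmic term is really present. An orbit with almost constant margins has to bend, and by (2.7) bending decreases the residual norm.

**Lemma 6.2.** *We have $\Lambda\ge2\gamma t+2\sigma+\big(\frac{2-\gamma}4-o(1)\big)\ln t$.*

*Proof.* For each $t$, take an orbit with margins at least $1$ and cost at most $\Lambda+1$. Put

$$\Delta=\|z^0\|^2-2\gamma t-2\sigma,\qquad\nu=\|r^t\|^2,\qquad n_k=\langle z^k,r^k\rangle=\mu_k+\|r^k\|^2.$$

Summing (2.6) gives

$$\Delta=2\gamma\sum_{k<t}(\mu_k-1)+\gamma(2-\gamma)\sum_{k<t}(\|r^k\|^2-\nu)+\big(\sigma^2\nu+\|z^t\|^2-2\sigma\big). \tag{6.2}$$

Every summand in the two sums is nonnegative. Since $n_t\ge1$, we have $\|z^t\|^2\ge1/\nu$. Hence the last term is at least $\sigma(\sigma\nu+1/(\sigma\nu)-2)\ge0$.

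By Lemma 6.1, $\Delta=O(\ln t)$. From (6.2) and (2.6) we conclude, uniformly in $k<t$, that

$$\sigma\nu\to1,\qquad0\le n_k=O(\ln t),\qquad\|z^{k+1}\|^2\le2\gamma(t-k)+O(\sqrt t). \tag{6.3}$$

Define

$$\mathcal K=\{k\mid\sqrt t\ln t\le t-k\le t/\ln t\},\qquad\ell=\sum_{k\in\mathcal K}\frac1{t-k},\qquad D=\sum_{k\in\mathcal K}\|r^{k+1}-r^k\|^2.$$

Then $\ell=(\frac12+o(1))\ln t$. The relation $z^k=z^{k+1}+\gamma r^k$ gives

$$\langle z^{k+1},r^{k+1}-r^k\rangle=\gamma\|r^k\|^2+n_{k+1}-n_k.$$

Divide by $t-k$ and sum over $\mathcal K$. By summation by parts and (6.3), the differences $n_{k+1}-n_k$ contribute $O(t^{-1/2})=o(\nu\ell)$. The Cauchy–Schwarz inequality and (6.3) now yield

$$(1-o(1))\gamma\nu\ell\le\Big(D\sum_{k\in\mathcal K}\frac{\|z^{k+1}\|^2}{(t-k)^2}\Big)^{1/2}\le\big((2\gamma+o(1))\ell D\big)^{1/2}.$$

Thus $D\ge(1-o(1))\gamma\nu^2\ell/2$.

By (2.7), we have $\|r^k\|^2-\nu\ge\kappa D$ for each of the $(1-o(1))t$ indices $k\le\min\mathcal K$. The second sum in (6.2) therefore gives

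$$\Delta\ge(1-o(1))\sigma^2\kappa D\ge(1-o(1))\frac{\gamma\kappa\ell}2=\Big(\frac{2-\gamma}4-o(1)\Big)\ln t.$$

Since $\Lambda\ge\|z^0\|^2-1$, the lemma follows. □

Combining the two lemmas with Theorem 4.2 and Lemma 4.1, we arrive at the main result.

**Theorem 6.3.** *For a fixed relaxation factor $\gamma\in(0,2)$, the optimal constant of Definition 2.1 satisfies, as $t\to\infty$,*

$$\frac1{c^*}=2\gamma t+2\sqrt{\gamma(2-\gamma)t}+\vartheta_t\,(2-\gamma)\ln t,\qquad\tfrac14-o(1)\le\vartheta_t\le21+o(1).$$

*Moreover, no output rule applied to the record of $t+1$ iterations of ADM can guarantee (1.2) on all problems (1.1) with a constant smaller than $1/(2t+2\sqrt t+21\ln t+O(1))$.*

**Remark 6.4.** Let $0<\gamma<\gamma'<2$. For all large $t$, the plain average with factor $\gamma'$ has a smaller worst-case constant than every output rule with factor $\gamma$. In this sense, the preference for over-relaxation in [1, 2] is correct. The statement concerns the worst case and does not rank the factors on an individual problem.

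## 7 Conclusions

We have determined how far the ergodic bound of the relaxed customized PPA can be improved by changing its output, for a fixed penalty parameter and problems of unrestricted dimension. Its leading term cannot be improved, although it can on quadratic problems. A heavier last weight adds $2\sqrt S+O(1)$ to the reciprocal of the constant. For every prescribed sequence of factors in $(0,2]$, no output rule adds more, up to an error $O((1+\Gamma)^{2/5})$. For a constant factor in $(0,2)$, the remaining gain has exact order $\log t$. We have not determined the coefficient of this logarithm, nor the second term for adaptively chosen factors.

## References

[1] D. P. Bertsekas, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, 1982.

[2] X. Cai, G. Gu, B. He and X. Yuan, *A relaxed customized proximal point algorithm for separable convex programming*, manuscript, 2011.

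[3] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, *Peaceman-Rachford splitting method converges ergodically for solving convex optimization problems*, arXiv:2501.07807, 2025.

[4] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610, 2026.

[5] L. H. Y. Chen, *Poisson approximation for dependent trials*, Ann. Probab., 3 (1975), pp. 534–545.

[6] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115–163.

[7] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program., 145 (2014), pp. 451–482.

[8] J. Eckstein and D. P. Bertsekas, *On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992), pp. 293–318.

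[9] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ., 20 (1988), pp. 59–65.

[10] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite element approximation*, Comput. Math. Appl., 2 (1976), pp. 17–40.

[11] G. Gu and J. Yang, *On the optimal ergodic sublinear convergence rate of the relaxed proximal point algorithm for variational inequalities*, arXiv:1905.06030, 2019.

[12] K. Liu and J. Hu, *Sharp last-iterate objective bounds for Douglas–Rachford splitting*, arXiv:2612.01305, 2026.

[13] A. Luner and B. Grimmer, *On averaging and extrapolation for gradient descent*, arXiv:2402.12493, 2024.

[14] A. Nemirovski, S. Onn and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., 35 (2010), pp. 52–78.

[15] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

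[16] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, International Conference on Machine Learning, 2022.

[17] B. Wang, S. Ma, J. Yang and D. Zhou, *Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum*, INFORMS J. Optim., 8 (2026), pp. 141–162.

[18] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, 29, 2016.
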